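# The Limits of Exponential-Family Hidden-Data Spaces for Maximum-Likelihood PET Reconstruction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A less informative hidden-data space gives a faster expectation-maximization (EM) algorithm. We determine how far this principle can be taken in positron-emission tomography (PET) over all *regular* spaces, whose hidden data form an exponential family with an open set of natural parameters. At a nondegenerate interior maximum-likelihood (ML) estimate, one semidefinite program bounds the convergence factor of all these algorithms. At high counts, spaces defined near the estimate approach the bound.

For tomography the bound forces slow convergence. With an $N\times N$ image, a nearest-bin projector with bins at least one pixel wide, and no attenuation, the factor exceeds $1-4/N$. If there is also no background, the Shepp–Vardi algorithm has the smallest factor, averaged over modes, of any regular space. We also give a non-asymptotic bound that applies to boundary estimates, and we show that regularity cannot be dropped.

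## I. INTRODUCTION

The algorithm of Shepp and Vardi [1] is one of many EM algorithms for emission tomography, since each way of embedding the measurements in hidden data yields its own iteration [2]. Politte and Snyder [3] found that their ML-IB algorithm, which omits the attenuated photons from the hidden data, outruns ML-IA, which includes them. Fessler [4] explained this by showing that, at an interior estimate, discarding extraneous hidden data can only lower the convergence factor (see also [5]).

Later work pursued this principle. Fessler and Hero [6] moved part of the background into the voxels, Meng and van Dyk [7] optimized over parametric families of spaces, and Liu, Rubin and Wu [8] expanded the parameter. These results compare spaces within a family chosen in advance. They leave open the question behind [4]: how little information can a hidden-data space have, and could an undiscovered space make EM fast?

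In this paper we answer this question for regular spaces, the setting in which [2] first defines EM. The class contains the spaces of Shepp and Vardi, ML-IA, ML-IB and [6]. It also allows coupled voxels, non-Poisson hidden data, expanded parameters, and M-steps of any cost. We know of no earlier lower bound for this class.

Theorem 1 characterizes the information matrices attainable locally at high counts. Theorem 4 deduces, for balanced projection views and interior estimates, the limit on speed and the optimality stated in the abstract. Theorem 2 treats finite runs, Theorem 3 treats voxelwise spaces, and Theorem 5 gives a non-regular space that escapes the limit when the background and the counts are positive.

## II. THEORY

We observe a realization $y$ of independent counts

$$Y_i\sim\mathrm{Poisson}(\mu_i),\qquad \mu_i=\mu_i(\lambda)=a_i'\lambda+r_i,\qquad i=1,\dots,m. \tag{1}$$

The image is $\lambda\in\mathbb R^n$, and the background $r\ge0$ is known. Throughout, the matrix $A\ge0$ with rows $a_i'$ has rank $n$ and no zero row. Let $s=A'\mathbf 1$ and $L(\lambda)=\sum_i(y_i\log\mu_i-\mu_i)$. We call a maximizer $\hat\lambda$ of $L$ over $\lambda\ge0$ an *interior estimate* if $\hat\lambda>0$ and

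$$\mathbf L=-\nabla^2L(\hat\lambda)=\sum_i y_i\,a_ia_i'/\hat\mu_i^2$$

is positive definite. The symbol $\succeq$ denotes the semidefinite order.

A **regular hidden-data space** consists of densities

$$f(x;\eta)=\exp\{\eta'T(x)-\psi(\eta)\},\qquad\eta\in\Omega,$$

with respect to a measure $\nu$, together with maps $h$ and $\Lambda:\Omega\to\mathbb R^n$. We require that $\Omega\subset\mathbb R^d$ be open, that $\Sigma=\nabla^2\psi$ be positive definite, and that $Y=h(X)$ obey (1) with means $M_i(\eta)=\mu_i(\Lambda(\eta))>0$.

The dimension $d$ is arbitrary, and $\Lambda(\Omega)$ need not contain every image. Parameter expansion corresponds to $d>n$. Since $M_i=\Pr(Y=e_i)/\Pr(Y=0)$ and $A$ has rank $n$, the map $\Lambda$ is smooth.

An EM step from $\lambda$ selects $\eta$ with $\Lambda(\eta)=\lambda$ and proceeds as follows.

E-step: compute $\bar T=E\{T\mid Y=y;\eta\}$.

M-step: find $\eta^+$ maximizing $Q(\bar\eta;\eta)=\bar\eta'\bar T-\psi(\bar\eta)$, and return $\lambda^+=\Lambda(\eta^+)$.

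In statements about information and asymptotic rates, $\eta$ is selected smoothly as $\lambda$ varies near the image in question. The Jacobian $D$ of $\Lambda$ then has rank $n$, and the information in the hidden data about the image is

$$\mathbf Q=(D\Sigma^{-1}D')^{-1}.$$

For $d=n$ this is the usual Fisher information.

Near an interior estimate, the M-step solves $\nabla\psi(\eta^+)=\bar T$, where $\bar T=\nabla\psi(\eta)+D'\nabla L(\lambda)$. Differentiating at $\hat\lambda$ gives the familiar Jacobian $\mathbf I-\mathbf Q^{-1}\mathbf L$ of the EM map [2], [4], [8]. Its eigenvalues lie in $[0,1)$, because $\Sigma-D'\mathbf LD$ is the conditional covariance of $T$ given $y$. By the Linear Convergence Theorem [9, p. 301], the largest eigenvalue is the root-convergence factor $R_1$. We write $\bar R$ for the average eigenvalue, so that

$$1-R_1\le1-\bar R=\tfrac1n\operatorname{tr}(\mathbf Q^{-1}\mathbf L). \tag{2}$$

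The problem is therefore to find which matrices $\mathbf Q$ can occur. For $\lambda>0$, let $\mathcal Q(\lambda)$ be the set of matrices $\sum_js_jH_j$, where $H_1,\dots,H_n$ are symmetric $n\times n$ matrices with

$$\sum_ja_{ij}H_j\succeq a_ia_i'/\mu_i,\qquad i=1,\dots,m. \tag{3}$$

This set is closed under adding a nonnegative definite matrix, which can be absorbed in $H_1$. We will show that it is the answer. The first lemma gives necessity. It uses the fact that a hidden-data space must account for every possible measurement, including those that did not occur.

**Lemma 1:** *In a regular space, each of the functions $\psi-\sum_iM_i$ and $\log M_1,\dots,\log M_m$ lies above its tangent planes throughout $\Omega$.*

*Proof.* For every count vector $z$,

$$\psi-\sum_iM_i+\sum_i(z_i\log M_i-\log z_i!)=\log\int_{h(x)=z}e^{\eta'T(x)}\,\nu(dx).$$

The right side is convex on $\mathbb R^d$ by Hölder's inequality, so the left side lies above its tangent planes. Take $z=0$ for the first function. For the others, take $z=ke_i$, divide by $k$, and let $k\to\infty$. ∎

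For sufficiency we must build hidden data from prescribed second derivatives. We use series $\sum_{x\in\mathbb Z^n}\varphi_xe^{x'\eta}$ with real coefficients, and call the finite ones *polynomials*. Consider the condition

$$\varphi(0)=1,\qquad|\varphi(\imath\xi)|\le1-c|\xi|^2\ \text{ on }[-\pi,\pi]^n,\ \text{ for some }c>0, \tag{4}$$

where $\imath=\sqrt{-1}$. The function $1-|\varphi(\imath\xi)|^2$ is even and vanishes at zero. Hence (4) persists, with a smaller $c$, under $C^2$-small perturbations of $\xi\mapsto\varphi(\imath\xi)$ that keep the coefficients real and keep $\varphi(0)=1$.

The next lemma uses the saddle-point method familiar from work on polynomials with positive powers [10]. Related results appear in [11], [12].

**Lemma 2:** *If (i) the polynomial $\varphi$ satisfies (4), (ii) $\gamma>0$ is fixed, and (iii) $\ell=k^{n+2}$ and $b$ is the series with coefficients $b_x\propto e^{-|x|_1/\ell}$ summing to one, then for all large $k$ the series $(\varphi+\gamma\ell^{-3}b)^p$ has nonnegative coefficients for every integer $p\ge k$.*

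*Proof.* Choose $\delta,c>0$ such that, for all $|\eta|\le\delta$, we have $\varphi(\eta)>0$ and $\varphi(\eta+\cdot)/\varphi(\eta)$ satisfies (4). Expanding at $\xi=0$ shows that $K=\log\varphi$ has $\nabla^2K\succeq2c\mathbf I$ on this ball. The coefficient of $e^{x'\eta}$ in $\varphi^p$ equals

$$\frac{e^{pK(\eta)-x'\eta}}{(2\pi)^n}\int_{[-\pi,\pi]^n}\left(\frac{\varphi(\eta+\imath\xi)}{\varphi(\eta)}\right)^pe^{-\imath x'\xi}\,d\xi \tag{5}$$

for any $\eta$ in the ball. Let $\eta$ minimize $K(\eta)-x'\eta/p$ there.

If $|\eta|=\delta$, strong convexity shows that the minimum is at most $-c\delta^2$. Then (5) has modulus at most $e^{-c\delta^2p}$.

Otherwise $\nabla K(\eta)=x/p$. Substitute $\xi=\zeta/\sqrt p$. The integrand is dominated by $e^{-c|\zeta|^2}$, and for each $\zeta$ it differs from $\exp(-\zeta'\nabla^2K(\eta)\zeta/2)$ by $o(1)$, uniformly in $\eta$. So (5) is positive for large $p$, uniformly in such $x$.

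Thus every coefficient of $\varphi^p$ is at least $-e^{-c\delta^2p}$ for large $p$.

Now let $0\le p\le2k$. The coefficients of $\varphi^p$ sum to one, have modulus at most one by (5) with $\eta=0$, and are supported on indices $z$ with $|z|_1=O(k)$. For these indices $b_{x-z}/b_x=1+O(k/\ell)$. Therefore the $x$th coefficient of $b\varphi^p$ is

$$b_x\left(1+O(k^{n+1}/\ell)\right)\ge b_x/2.$$

For $k\le p\le2k$, expand $(\varphi+\gamma\ell^{-3}b)^p$ binomially. Every term except $\varphi^p$ has nonnegative coefficients. On the support of $\varphi^p$, the term linear in $b$ contributes at least a constant times $\ell^{-n-3}$, which exceeds $e^{-c\delta^2k}$ for large $k$. This proves the claim for these $p$. Every larger $p$ is a sum of integers in $[k,2k]$. ∎

By *exposure $t$* we mean the model (1) with $A,r$ replaced by $tA,tr$. The set $\mathcal Q$ always refers to exposure one.

**Theorem 1:** *Let $\lambda>0$.*

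*(a) At any exposure $t$, every regular space has $\mathbf Q/t\in\mathcal Q(\lambda)$.*

*(b) If $\mathbf Q_0\in\mathcal Q(\lambda)$ and $\epsilon>0$, then for all large $t$ there is a regular space with $d=n$, defined for images near $\lambda$, such that $\|\mathbf Q/t-\mathbf Q_0\|<\epsilon$.*

*(c) If $y$ has an interior estimate $\hat\lambda$, let*

$$\kappa=\inf\{\alpha:\alpha\mathbf L\in\mathcal Q(\hat\lambda)\}.$$

*For integer exposure $t$ and data $ty$, every regular space has $R_1\ge1-1/\kappa$. The infimum of $R_1$ over regular spaces tends to $1-1/\kappa$ as $t\to\infty$.*

*Proof.* (a) Exposure leaves (3) unchanged and multiplies $s$ by $t$, so take $t=1$. Put

$$U=\Sigma^{-1}D'\mathbf Q,\qquad H_j=U'(\nabla^2\Lambda_j)U.$$

Then $DU=\mathbf I$ and $U'\Sigma U=\mathbf Q$. Lemma 1 gives

$$\sum_ja_{ij}\nabla^2\Lambda_j\succeq D'a_ia_i'D/\mu_i,\qquad\Sigma\succeq\sum_js_j\nabla^2\Lambda_j.$$

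Multiplying by $U'$ and $U$ yields (3) and $\mathbf Q\succeq\sum_js_jH_j$.

(b) Let $\mathbf Q_0=\sum_js_jH_j$. After adding a small multiple of $\mathbf I$ to each $H_j$, we may assume that (3) is strict. Define $q_j(\eta)=\lambda_j+\eta_j+\eta'H_j\eta/2$. With $\mu_i=\mu_i(\lambda)$,

$$|r_i+a_i'q(\imath\xi)|^2=\mu_i^2-\mu_i\,\xi'\Big(\sum_ja_{ij}H_j-\frac{a_ia_i'}{\mu_i}\Big)\xi+O(|\xi|^4).$$

So $(r_i+a_i'q)/\mu_i$ satisfies the inequality in (4) near $\xi=0$.

Let $\chi(\xi)\in[0,1]$ be a smooth even cutoff of small support that equals one near zero. We have

$$r_i+a_i'\chi q=\chi\,(r_i+a_i'q)+(1-\chi)r_i,\qquad0\le r_i<\mu_i.$$

Hence $(r_i+a_i'\chi q)/\mu_i$ satisfies that inequality on all of $[-\pi,\pi]^n$.

The periodic extension of $\chi(\xi)q(\imath\xi)$ is smooth and has real Fourier coefficients. Truncate its Fourier series and correct the constant term. This gives a vector polynomial $P$ with $P(0)=\lambda$ such that each $(r_i+a_i'P)/\mu_i$ satisfies (4). The first two derivatives of $P$ at zero can be made as close as desired to those of $q$. Fix such a $P$.

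With $b$ and $\ell$ as in Lemma 2, set

$$\Lambda=P+\ell^{-3}b\,\mathbf 1,\qquad M_i=r_i+a_i'\Lambda.$$

For large $k$, the lemma shows that $M_i^p$ has nonnegative coefficients for all $i$ and all $p\ge k$.

On the cube $|\eta|_\infty\le1/(2\ell)$ these series converge absolutely, and the derivatives of $b$ of order $j\le2$ are $O(\ell^j)$. Using the local inverse of $P$, the map $\eta\mapsto P^{-1}(\lambda-\ell^{-3}b(\eta)\mathbf 1)$ sends the cube into a ball of radius $O(\ell^{-3})$ about zero. Brouwer's theorem gives $\eta_0=O(\ell^{-3})$ with $\Lambda(\eta_0)=\lambda$. As $k\to\infty$, the first two derivatives of $\Lambda$ at $\eta_0$ tend to those of $P$ at zero. Fix a large $k$.

Now let $X=(Y,T)$ range over pairs $(z,x)$, where $z$ is a count vector and $x\in\mathbb Z^n$. Let $\nu(z,x)\ge0$ be the coefficient of $e^{x'\eta}$ in

$$\prod_iM_i^k\,(tM_i)^{z_i}/z_i!.$$

Summing $\nu(z,x)e^{x'\eta}$ over $x$ and then over $z$ shows that

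$$\psi=k\sum_i\log M_i+t\sum_iM_i,$$

and that the $Y_i$ are independent Poisson variables with means $tM_i$.

As $t\to\infty$, $\Sigma/t\to\sum_js_j\nabla^2\Lambda_j$. At $\eta_0$ this limit is as close as desired to $\mathbf Q_0$, which is positive definite by summing (3), and $D$ is as close as desired to $\mathbf I$. Taking $\Omega$ to be a small neighborhood of $\eta_0$ proves (b).

(c) The estimate remains $\hat\lambda$, and the observed information is $t\mathbf L$. So $1/(1-R_1)$ is the least $\alpha$ with $\mathbf Q/t\preceq\alpha\mathbf L$. Apply (a) and (b). ∎

Computing $\kappa$ is a semidefinite program, and it has simple lower bounds. Call $w\ge0$ a *rebalancing* if $A'w=s$, that is, if reweighting the detectors by $w$ preserves the sensitivity of every voxel. Multiplying (3) by $w_i$ and summing gives

$$\mathbf Q\succeq\sum_iw_i\,a_ia_i'/\mu_i\qquad\text{for all }\mathbf Q\in\mathcal Q(\lambda). \tag{6}$$

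Thus regular hidden data are at least as informative as every rebalanced scanner.

As [4] stresses, ML images often have zero components. The next theorem is a global form of (6) that assumes nothing about the estimate. The space may change at every step and may be chosen after seeing the data.

**Theorem 2:** *If (i) each of $\lambda^1,\dots,\lambda^k$ arises from its predecessor by an EM step in some regular space, and (ii) each M-step either solves $\nabla\psi(\eta^+)=\bar T$ or maximizes $Q$ over a convex subset of $\Omega$ containing $\eta$, then every rebalancing $w$ satisfies*

$$\sum_iw_i\left(\sqrt{\mu_i(\lambda^k)}-\sqrt{\mu_i(\lambda^0)}\right)^2\le k\left[L(\lambda^k)-L(\lambda^0)\right]. \tag{7}$$

*Proof.* Consider one step, and for a function $F$ write

$$B_F=F(\eta)-F(\eta^+)-\nabla F(\eta^+)'(\eta-\eta^+).$$

Condition (ii) gives $(\bar T-\nabla\psi(\eta^+))'(\eta^+-\eta)\ge0$. With Jensen's inequality this yields the known ascent bound (compare [13])

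$$L(\lambda^+)-L(\lambda)\ge Q(\eta^+;\eta)-Q(\eta;\eta)\ge B_\psi.$$

By Lemma 1, $B_\psi\ge\sum_iB_{M_i}$. This sum equals $\sum_iw_iB_{M_i}$, because $\sum_i(w_i-1)M_i$ is constant.

Write $M_i=M_i(\eta)$ and $M_i^+=M_i(\eta^+)$. Lemma 1 and the inequality $\log x\le2(\sqrt x-1)$ give

$$B_{M_i}\ge M_i-M_i^+-M_i^+\log\frac{M_i}{M_i^+}\ge\left(\sqrt{M_i}-\sqrt{M_i^+}\right)^2.$$

This is (7) for one step. The triangle and Cauchy–Schwarz inequalities extend it to $k$ steps. ∎

## III. PET RECONSTRUCTION

For $u\ge0$ with $Au\le r$, the *shifted space* of Fessler and Hero [6] consists of independent Poisson counts with means $a_{ij}(\lambda_j+u_j)$ and $r_i-a_i'u$. It is regular, with $\eta_j=\log(\lambda_j+u_j)$ and

$$\mathbf Q_u=\operatorname{diag}\{s_j/(\lambda_j+u_j)\}.$$

The choice $u=0$ gives ML-IB, which is the Shepp–Vardi algorithm when $r=0$. We first show that, for any $A$, these spaces dominate all regular spaces with one natural parameter per voxel that cover every positive image.

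**Theorem 3:** *If (i) a regular space has $\Omega$ equal to a product of $n$ intervals, and (ii) each $\Lambda_j$ depends only on $\eta_j$ and is a diffeomorphism onto an interval containing $(0,\infty)$, then there is one $u\ge0$ with $Au\le r$ such that $\mathbf Q\succeq\mathbf Q_u$ at every $\lambda>0$.*

*Proof.* The matrices in the proof of Theorem 1(a) are $H_j=(\ddot\Lambda_j/\dot\Lambda_j^2)e_je_j'$. The diagonal entries of (3) show that $\ddot\Lambda_j>0$. So $H_j=e_je_j'/v_j(\lambda_j)$ for positive functions $v_j$. Testing (3) on the vector $v$ gives $a_i'v\ge(a_i'v)^2/\mu_i$, that is,

$$\sum_ja_{ij}\left(v_j(\lambda_j)-\lambda_j\right)\le r_i.$$

Let $u_j=\sup_{x>0}(v_j(x)-x)$. Letting $x\to0$ shows that $u_j\ge0$. Since the $\lambda_j$ vary independently, $u$ is finite and $Au\le r$. Finally, $\mathbf Q\succeq\operatorname{diag}\{s_j/v_j\}\succeq\mathbf Q_u$. ∎

Any further gain must therefore couple the voxels or expand the parameter. We now bound that gain. Say that the scanner has $V$ *balanced views* if the bins are partitioned into $V$ groups and

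$$a_{ij}=c_ig_{ij},\qquad\sum_{i\in\text{view}}g_{ij}=1\quad\text{for every view and every }j.$$

The factors $c_i>0$ describe attenuation and detector efficiency. The condition on $g$ is the subset balance of Hudson and Larkin [14]. It holds for untruncated pixel-driven and strip-integral projectors.

Let $\beta$ be the least total activity $\sum_j\lambda_j^*$ of an image $\lambda^*\ge0$ with $\sum_jg_{ij}\lambda^*_j\ge1$ for all $i$.

**Theorem 4:** *If (i) the scanner has $V$ balanced views, and (ii) $\hat\lambda$ is an interior estimate, then every regular space satisfies*

$$1-R_1\le1-\bar R\le\frac1{nV}\sum_i\frac{c_i}{c_{\min}}\frac{y_i}{\hat\mu_i}\le\frac{c_{\max}}{c_{\min}}\,\frac\beta n. \tag{8}$$

*Suppose also that (iii) the $c_i$ are equal and $g_{ij}\in\{0,1\}$, and (iv) $r=Au$ for some $u\ge0$. Then the shifted space minimizes $\bar R$ over all regular spaces, and any regular space with $\mathbf Q\preceq\mathbf Q_u$ has $\mathbf Q=\mathbf Q_u$. For $r=0$ this optimal space is that of Shepp and Vardi.*

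*Proof.* Fix a view and set

$$w_i=1-\frac{c_{\min}}{c_i}+V\frac{c_{\min}}{c_i}\,1\{i\in\text{view}\}.$$

Then $w\ge0$ and $\sum_iw_ia_{ij}=s_j-Vc_{\min}+Vc_{\min}=s_j$, so $w$ is a rebalancing. For $i$ in this view, (6) gives $\mathbf Q\succeq(Vc_{\min}/c_i)\,a_ia_i'/\hat\mu_i$. Since the view was arbitrary,

$$a_i'\mathbf Q^{-1}a_i\le\frac{c_i\hat\mu_i}{Vc_{\min}}\qquad\text{for all }i. \tag{9}$$

Substituting in $\operatorname{tr}(\mathbf Q^{-1}\mathbf L)=\sum_iy_i\,a_i'\mathbf Q^{-1}a_i/\hat\mu_i^2$ and using (2) proves the first two inequalities of (8). For the third, $\nabla L(\hat\lambda)=0$ gives

$$\sum_ic_i\frac{y_i}{\hat\mu_i}\le\sum_i\frac{y_i}{\hat\mu_i}\,a_i'\lambda^*=s'\lambda^*\le Vc_{\max}\beta.$$

Under (iii) and (iv),

$$a_i'\mathbf Q_u^{-1}a_i=\frac1V\sum_ja_{ij}(\hat\lambda_j+u_j)=\frac{\hat\mu_i}V.$$

The shifted space thus attains equality in (9) for every $i$, so it minimizes $\bar R$. If $\mathbf Q\preceq\mathbf Q_u$, then $\mathbf Q^{-1}-\mathbf Q_u^{-1}$ is nonnegative definite, and by (9) it annihilates every $a_i$. It is zero because $A$ has rank $n$. ∎

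For an $N\times N$ image, consider the *nearest-bin* projector. It assigns each pixel, in each parallel view, to the bin containing the projection of its center. Take the bins to be half-open intervals at least one pixel wide, and discard the empty ones.

Along the border of the image, the projected centers move by at most one pixel width at a time and reach both extreme values. Every bin therefore contains a border pixel, so $\beta\le4N-4$. Hence **every regular space, for every data set with an interior estimate, has**

$$R_1\ge\bar R>1-\frac{c_{\max}}{c_{\min}}\cdot\frac4N.$$

The finite Radon transform [15] gives a version of the problem that can be solved exactly. Let $N$ be prime, let the voxels be the points of $\mathbb Z_N^2$, and let $A$ be the incidence matrix of the $N^2+N$ lines. There are $V=N+1$ views. Lines from different views meet exactly once, and $A'A=N\mathbf I+\mathbf 1\mathbf 1'$. We consider two kinds of noise-free data.

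Case 1: Suppose $y=\mu(\hat\lambda)$ with $\hat\lambda>0$. We claim that $\kappa=V$.

Write $\mathbf L=\sum_v\mathbf L_v$ as a sum over views. Take $z\ne0$ that sums to zero and is constant on each line of view $v$. It is invisible in the other views, so (6) gives $z'\mathbf Qz\ge Vz'\mathbf L_vz=Vz'\mathbf Lz$. Thus $\kappa\ge V$.

Conversely, by counting dimensions, the range of $A$ consists of all vectors whose view sums agree. The matrices

$$a_ia_i'/\hat\mu_i+(\mathbf L-\mathbf L_v)/N,\qquad i\in\text{view }v,$$

sum to $\mathbf L$ in every view, so they can be written as $\sum_ja_{ij}H_j$. These $H_j$ satisfy (3), and $\sum_js_jH_j=V\mathbf L$.

The high-count infimum of $R_1$ is therefore exactly $N/(N+1)$, whatever the positive image. For a uniform image with $r=0$, the Shepp–Vardi space has $\mathbf Q^{-1}\mathbf L=A'A/(NV)$ and attains this value.

Case 2: Suppose $r=0$ and $y=A\hat\lambda$, where $\hat\lambda$ is a positive constant on a fraction $p\in(0,1)$ of the lines of one view and zero elsewhere. This estimate lies on the boundary. Start from the uniform image with the same total activity $C$, and let $\Delta_k=L(\hat\lambda)-L(\lambda^k)$.

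Initially the other views fit exactly, so $\Delta_0=C\log(1/p)$. In the distinguished view,

$$\sum_{i\in\text{view}}\left(\sqrt{y_i}-\sqrt{\mu_i(\lambda^0)}\right)^2=2C(1-\sqrt p)\ge p^{1/4}\Delta_0,$$

by $\sinh x\ge x$ at $x=\frac14\log(1/p)$. The same sum at $\lambda^k$ is at most $\Delta_k$, by the logarithmic inequality used for Theorem 2. Apply (7) with $w_i=V$ on this view and $w_i=0$ elsewhere. The triangle inequality gives

$$\sqrt{\Delta_k/\Delta_0}\ge p^{1/8}-\sqrt{k/(N+1)}.$$

For $p\ge1/2$, even halving the likelihood gap takes order $N$ steps of the kind allowed in Theorem 2. This remains true if each space is chosen with knowledge of $\hat\lambda$.

Finally, we show that one additional sufficient statistic can remove the limit if the family is *curved*, meaning that its natural parameter is confined to a surface.

**Theorem 5:** *If $r_{\min}>0$, there is a curved exponential hidden-data space, valid for all $\lambda\ge0$, with a sufficient statistic of dimension $n+1$ and a nonnegative least-squares M-step. If also every $y_i\ge1$, its EM algorithm converges from any $\lambda^0\ge0$ to the ML estimate, interior or not, with*

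$$R_1\le1-\frac{r_{\min}^2\,\min_i(y_i/\hat\mu_i^2)}{4(y_{\max}+2\log m)}. \tag{10}$$

The construction combines a normal scale mixture [16] with the Gaussian augmentation idea of [17].

*Proof.* Let $\gamma=r_{\min}/2$ and $z_i=\mu_i/\gamma-1\ge1$. If $\pi$ is the law of $1/\chi^2_3$, then

$$\phi(z)=\int e^{-xz^2/2}\,\pi(dx)=(1+z)e^{-z},\qquad z\ge0.$$

Give each count in bin $i$ an independent mark with law $e^{-xz_i^2/2}\pi(dx)/\phi(z_i)$. Let $S_i$ be the sum of these marks, and let $\tau=\max_iS_i$. Then draw independent normal variables $Z_i$ with means $(\tau-S_i)z_i$ and variances $\tau-S_i$.

Take the counts, marks and $Z_i$ as hidden data. Since $\mu_i=\gamma(1+z_i)$, their log density with respect to a measure free of $\lambda$ is

$$\sum_i\left[(Y_i+Z_i-\gamma)z_i-\tau z_i^2/2\right].$$

Hence $(A'(Y+Z),\tau)$ is sufficient, and $Q$ is quadratic in the image with Hessian $-\omega A'A$, where $\omega=E\{\tau\mid y;\lambda\}/\gamma^2$.

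Each mark has mean $1/(1+z_i)=\gamma/\mu_i$. It follows that the gradient of $Q$ at $\lambda$ is $\nabla L(\lambda)$, and that $\omega\ge y_i/(\gamma\mu_i)$ for all $i$.

The derivative of $\log\phi(\sqrt x)$ is at least $-1/2$. So a mark $W$ satisfies

$$Ee^{W/2}=\phi\big(\sqrt{z_i^2-1}\big)/\phi(z_i)\le e^{1/2}.$$

Jensen's inequality now gives $\exp(E\{\tau\mid y\}/2)\le\sum_ie^{y_i/2}$, and therefore

$$\omega\le4(y_{\max}+2\log m)/r_{\min}^2. \tag{11}$$

The M-step makes $A\lambda^+$ the Euclidean projection of $A\lambda+\omega^{-1}(y/\mu-\mathbf 1)$ onto the cone $\{A\bar\lambda:\bar\lambda\ge0\}$, with division taken componentwise. The ML estimate exists and is unique, since $L$ is strictly concave and tends to $-\infty$ at infinity. By optimality, $A\hat\lambda$ is the projection of $A\hat\lambda+\omega^{-1}(y/\hat\mu-\mathbf 1)$.

Projections are nonexpansive, and $0<y_i/(\omega\mu_i\hat\mu_i)\le\gamma/\hat\mu_i<1$. Hence

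$$|A(\lambda^+-\hat\lambda)|\le\Big(1-\min_i\frac{y_i}{\omega\mu_i\hat\mu_i}\Big)|A(\lambda-\hat\lambda)|.$$

The iterates are therefore bounded, and by (11) they converge geometrically. Letting $\mu\to\hat\mu$ gives (10). ∎

In Case 1 with $\hat\lambda=\mathbf 1$ and $r_i=N$, we have $y_i=2N$ and $\log m\le N$. The curved space then has $R_1\le31/32$ for every prime $N$, whereas every regular space has $R_1\ge N/(N+1)$.

## IV. DISCUSSION

The parsimony recommended in [4] has a definite limit among regular spaces. Removing attenuated photons and absorbing the background both help. Under the hypotheses of Theorem 4(i)–(iv), nothing further can be gained in the average convergence factor.

The cause is the redundancy of projection data. With balanced views and equal efficiencies, noise-free data have the same ML estimate as data that place all the counts, suitably scaled, in a single view. A regular space uses the same matrix $\mathbf Q$ for both, so it must carry $V$ times the information in any one view.

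The results also indicate what a faster method must change. Space-alternating algorithms [6] take many cheap steps per cycle, and each of these counts separately in (7). Ordered subsets [14] give up monotonicity. The algorithm of Theorem 5 lets the curvature of $Q$ depend on the data through an extra statistic. Numerically it is a preconditioned gradient method of a known type [18], and we make no claim about its cost per iteration.

Several restrictions should be kept in mind. The spaces in Theorem 1(b) are local and depend on the estimate, so they establish sharpness without providing a practical algorithm. The optimality in Theorem 4 concerns $\bar R$ rather than $R_1$, and for unequal $c_i$ or fractional $g_{ij}$ we prove only the bound (8). For unbalanced scanners one must use Theorem 1 or (6) directly. At boundary estimates we bound the progress of finite runs but do not identify an optimal space. Penalized likelihoods are not treated.
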